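# Vanilla Muon Bounds Its Own Weight Norm on Generic Scale-Invariant Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

On a scale-invariant objective, an optimizer without weight decay is expected to increase the weight norm and so lower its own effective learning rate. MuonGS (Glentis, Li and Hong, 2026) limits this growth to order $\sqrt t$ by deleting the radial component of Muon's update. We ask what the deleted component does, in the setting where MuonGS is known to converge: exact gradients, exact orthogonalization and a constant learning rate.

Generically, it cancels the growth completely. For matrices with at least two rows and two columns, and for an open dense set of $C^2$ scale-invariant objectives, we prove that vanilla Muon has bounded weight norm from every initialization. From almost every initialization that is large relative to the learning rate, the iterates converge to an oscillation between two nonstationary points. The accumulated effective learning rate is then $\Theta(T)$ for Muon and $\Theta(\sqrt T)$ for MuonGS, which reverses the order of their worst-case guarantees. With heavy-ball or Nesterov momentum, the bounded oscillation persists on an open set of initializations near every local minimizer.

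## 1 Introduction

The gradient of a scale-invariant objective is orthogonal to the weights. Every gradient step therefore increases the weight norm, and later steps turn the weights by less. This explains why gradient descent on such objectives converges without a tuned learning rate (Arora et al., 2019).

Muon (Jordan et al., 2024) takes the step $W_{t+1}=W_t-\eta O_t$, where $O_t$ is the orthogonalized gradient or momentum. With $r_t=\|W_t\|_F$,
$$
r_{t+1}^2=r_t^2-2\eta\langle W_t,O_t\rangle_F+\eta^2\|O_t\|_F^2. \tag{1}
$$
The last term alone produces growth of order $\sqrt t$. Glentis et al. (2026) show that the middle term can make the growth linear, so that the accumulated effective learning rate $C_T=\sum_{t<T}\eta/r_t$ is only logarithmic. Their optimizer MuonGS projects the middle term away. It satisfies $C_T=\Omega(\sqrt T)$ and has an $O(T^{-1/2})$ stationarity guarantee on scale-invariant objectives.

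Their example of linear growth is not scale-invariant. Under scale invariance the gradient has no radial component, and the middle term in (1) is created entirely by orthogonalization. This leaves a basic comparison open. *On the objectives for which MuonGS converges, what does the component that it removes do to the weight norm?*

One might expect this component to add a linear drift, or to average out and leave the $\sqrt t$ law in place. For generic objectives, neither happens.

**Our contribution.** We show that the last two terms of (1) cancel over the whole trajectory, up to a bounded remainder. The results are as follows.

- **A global norm bound.** For generic scale-invariant objectives, every run of Muon satisfies $\sup_t r_t\le\Gamma(r_0+\eta)$, where $\Gamma$ depends only on the objective (Theorem 3.3). We assume neither convexity nor any rank or spectral-gap condition along the trajectory.
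- **The limiting behavior.** Almost every run with $r_0\ge\Gamma\eta$ becomes two-periodic in the limit, and its gradient stays bounded away from zero. On these objectives, the Gram–Schmidt projection is what makes the norm grow and the gradient become small (Corollary 3.4).
- **Momentum and exceptions.** Bounded oscillations attract an open set of initializations for every momentum coefficient (Theorem 4.1). Genericity cannot be dropped, since linear growth occurs on a scale-invariant objective with only nondegenerate critical points (Proposition 4.2).

## 2 Related Works

**Norm Growth under Scale Invariance.** Arora et al. (2019) proved automatic rate tuning for gradient descent. AdamP (Heo et al., 2021) introduced the tangential projection that MuonGS applies to Muon. For momentum-free Muon on scale-invariant losses, J. Li (2026) derives $r_t\sim\sqrt t$ from the approximation $\langle W_t,O_t\rangle_F\approx0$. Xiao et al. (2026) point out that optimizer updates can have radial components even when gradients do not. Hübler et al. (2026) and Huang et al. (2026) study the step decay caused by growing norms in Muown and Muon. For vanilla Muon, the best rigorous upper bound we know is $r_t=O(t)$ (Glentis et al., 2026). We improve it to $O(1)$ for generic scale-invariant objectives, which also shows that the $\sqrt t$ prediction fails for their exact dynamics.

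**Period-Two Dynamics.** Gonon et al. (2026) show that constant-step Muon falls into two-cycles on the isotropic quadratic, where the singular values decouple. Li and Tan (2026) and Kumar (2026) give further explicit cycles on quadratics, and Arora et al. (2022) analyze the oscillation of normalized gradient descent. These results do not control the norm of a scale-invariant weight, which is a free direction along which small errors can accumulate forever. For normalized gradient descent they do accumulate.

Our proof starts from a bilinear energy of consecutive iterates. This idea comes from the period-two theorem of Goles and Olivos (1980) and its convex extension by Poljak and Turzík (1986). Litman's edge coupling for gradient descent is a related construction (see Regis, 2026). The main work here is to correct the energy so that all nonlinear errors are summable, including at discontinuities of the orthogonalization.

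## 3 Bounded Weight Norms without Norm Control

Section 3.1 defines the generic objectives, Section 3.2 states the main result, and Section 3.3 explains the mechanism. All proofs are in Appendix A.

### 3.1 Setting and generic objectives

After transposing if necessary, take $W\in\mathbb R^{m\times p}$ with $m\ge p\ge2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb S$ for the unit sphere. If $G=U\Sigma V^\top$ is a compact singular value decomposition, then $\operatorname{Orth}(G)=UV^\top$, and $\operatorname{Orth}(0)=0$.

Given $f\in C^2(\mathbb S)$, let $F(W)=f(W/\|W\|)$, with the convention $\nabla F(0)=0$. We study
$$
W_{t+1}=W_t-\eta O_t,\qquad O_t=\operatorname{Orth}(\nabla F(W_t)), \tag{2}
$$
and measure stationarity by $\gamma_t=\|\operatorname{grad}f(W_t/r_t)\|=r_t\|\nabla F(W_t)\|$.

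MuonGS replaces $O_t$ by $O_t-\langle W_t,O_t\rangle W_t/r_t^2$. Glentis et al. (2026, Proposition 4.2 and its proof) show that a MuonGS run whose gradient never vanishes satisfies
$$
r_0^2+\eta^2t\le r_t^2\le r_0^2+p\eta^2t,\qquad \min_{T/2\le t<T}\gamma_t=O(T^{-1/2}). \tag{3}
$$

Let $\mathcal P$ be the compact set of nonzero partial isometries, which are the nonzero values of $\operatorname{Orth}$. Its full-rank part is the Stiefel manifold $\mathrm{St}=\{Q:Q^\top Q=I_p\}$, of dimension $d=mp-p(p+1)/2$. The tangent space at $Q$ and the projection onto it are
$$
T_Q=\{Z:\operatorname{sym}(Q^\top Z)=0\},\qquad P_QY=Y-Q\operatorname{sym}(Q^\top Y).
$$
For $O\in\mathcal P$, define the cone
$$
\mathcal N(O)=\{G:\langle G,O\rangle=\|G\|_*\}.
$$
Every $G\in\mathcal N(O)$ equals $OS$, where $S=(G^\top G)^{1/2}$ satisfies $S=O^\top OS$.

At a critical point $w$ of $f$, the Hessian $H=\nabla^2F(w)$ is a symmetric operator on $\mathbb R^{m\times p}$ with $Hw=0$. The directions along which Muon can oscillate near $w$ form the set
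$$
\mathcal K=\{O\in\mathcal P:HO\in\mathcal N(O)\}.
$$

**Definition 3.1 (Generic objective).** We call $f$ *generic* if the following hold at each critical point $w$.

- **(G1)** $\ker H=\mathbb Rw$, and no multiple of $w$ lies in $\mathcal P$.
- **(G2)** $\mathcal K\subset\mathrm{St}$. For each $O\in\mathcal K$, the matrix $\Lambda_O=O^\top(HO)$ is invertible, and so are the operators $A_OZ=P_OHZ$ and $J_OZ=P_O(HZ-Z\Lambda_O)$ on $T_O$.
- **(G3)** $\mathcal N(O)\cap\mathcal N(O')\cap w^\perp=\{0\}$ for distinct $O,O'\in\mathcal K$.

These conditions involve only the critical points and their Hessians. The next proposition justifies the name.

**Proposition 3.2 (Genericity).** *The generic objectives form an open dense subset of $C^2(\mathbb S)$. For every $f_0\in C^3(\mathbb S)$, the objective $f_0(w)+\frac12\langle w,\mathcal Aw\rangle$ is generic for Lebesgue-almost every symmetric operator $\mathcal A$.*

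In particular, almost every Rayleigh quotient is generic, as is almost every quadratic loss of the normalized weights.

### 3.2 Norm growth and accumulation

**Theorem 3.3 (Vanilla Muon has bounded norm).** *Let $f$ be generic. There is $\Gamma<\infty$, depending only on $f$, such that the following hold for (2) with any $\eta>0$.*

*(i) Every run satisfies $\sup_t r_t\le\Gamma(r_0+\eta)$.*

*(ii) If $r_0\ge\Gamma\eta$, then $r_0/\Gamma\le r_t\le\Gamma r_0$ for all $t$. Moreover, either $\nabla F(W_t)=0$ at some finite time, or*
$$
W_{2t}\to X,\qquad W_{2t+1}\to Y,\qquad (X-Y)/\eta\in\mathrm{St},
$$
*where $\nabla F(X)\ne0$ and $\nabla F(Y)\ne0$. In the second case,*
$$
\frac{\eta}{\Gamma r_0}\le\limsup_{t\to\infty}\gamma_t\le\frac{\Gamma\eta}{r_0}.
$$

*(iii) The initializations for which the gradient vanishes at a finite time form a Lebesgue-null set. The same is true for MuonGS.*

In case (ii), the effective learning rate stays within a constant factor of its initial value forever. The initial norm then sets the final accuracy. Combining the theorem with (1) and (3) answers the question from the introduction.

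**Corollary 3.4 (Effect of the radial component).** *Let $f$ be generic. For almost every $W_0$ with $r_0\ge\Gamma\eta$, the two methods behave as in Table 1, and Muon satisfies*
$$
\frac1T\sum_{t<T}\langle W_t,O_t\rangle=\frac{\eta p}{2}+O(1/T). \tag{4}
$$

**Table 1.** Behavior on generic scale-invariant objectives.

| Method | $r_t$ | $C_T$ and $C_{2T}-C_T$ | $\min_{T/2\le t<T}\gamma_t$ |
|---|---|---|---|
| Vanilla Muon | $\Theta(1)$ | $\Theta(T)$ | $\Theta(1)$ |
| MuonGS | $\Theta(\sqrt t)$ | $\Theta(\sqrt T)$ | $O(T^{-1/2})$ |

The mean in (4) is an inward push, and it corresponds to a cosine of only about $\eta\sqrt p/(2r_t)$ between $W_t$ and $O_t$. A small measured cosine therefore does not justify dropping the middle term of (1).

### 3.3 Why the growth cancels

For a quadratic with gradient $g_t=HW_t$ and $\eta=1$, symmetry of $H$ gives
$$
\langle W_t,HW_{t+1}\rangle-\langle W_{t-1},HW_t\rangle=-D_t,\qquad
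D_t:=\|g_t\|_*+\langle g_t,O_{t-1}\rangle\ge0. \tag{5}
$$
The dissipation $D_t$ measures how far step $t$ is from reversing the previous step.

If two consecutive directions nearly reverse, their sum is nearly tangent to $\mathrm{St}$. Its normal part is of second order, and we will bound it by the dissipation. Condition (G2) implies $w\notin T_O$. Tangential motion thus cannot carry the iterate far along the ray through $w$ without also carrying it away from that ray. As a result, sustained radial motion requires dissipation.

The following proposition makes this precise for the nonlinear objective. Write $W^\perp=W-\langle W,w\rangle w$, and define the tube and the rescaled gradient
$$
\mathcal T_w(R)=\{W:\langle W,w\rangle>0,\ \|W^\perp\|\le R\},\qquad g(W)=\langle W,w\rangle^2\,\nabla F(W).
$$
Define $D_t$ as in (5), with $g_t=g(W_t)$.

**Proposition 3.5 (Finite dissipation near a critical ray).** *Let $\eta=1$, let $w$ satisfy (G1)–(G3), and let $R>0$. There are $\rho_*,M<\infty$ such that every run with $W_t\in\mathcal T_w(R)$ and $r_t\ge\rho_*$ for $0\le t\le T$ satisfies*
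$$
\sum_{t=1}^TD_t\le M,\qquad |r_T-r_0|\le M.
$$
*If the hypothesis holds for all $T$ and no $O_t$ vanishes, then $W_{2t}$ and $W_{2t+1}$ converge. Their limits have nonzero gradients and differ by an element of $\mathrm{St}$.*

The bound is independent of $T$ and also applies at saddle points. Theorem 3.3 follows by showing that a run visits each critical ray at most once, and that the norm changes by a bounded factor between visits.

## 4 Momentum and Exceptional Cases

### 4.1 Bounded oscillations with momentum

Consider
$$
U_{t+1}=\beta U_t+\nabla F(W_t),\qquad
W_{t+1}=W_t-\eta\operatorname{Orth}\bigl(U_{t+1}+\nu\nabla F(W_t)\bigr),\qquad U_0=0. \tag{6}
$$
Heavy-ball momentum is the case $\nu=0$, and Nesterov momentum is the case $\nu=1/\beta$.

**Theorem 4.1 (Persistence under momentum).** *Let $w$ be a local minimizer of a generic $f$, and let $0\le\beta<1$ and $\nu\ge0$. There are $O\in\mathrm{St}$ and $c,\rho_*>0$ with the following property. If $\rho\ge\rho_*$ and $\|W_0/\eta-\rho w-O/2\|<c$, then (6) satisfies*
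$$
\|W_t/\eta-\rho w-(-1)^tO/2\|\le1\qquad\text{for all }t.
$$
*The run converges geometrically to an exact two-cycle, and $\nabla F$ has full rank at both points of the cycle.*

Such cycles exist at every sufficiently large scale $\rho$, so the dynamics has no preferred weight norm.

### 4.2 The role of the assumptions

**Proposition 4.2 (Linear growth on an exceptional objective).** *Let $m=p=2$ and $f(w)=-w_{11}$. From $W_0=\operatorname{diag}(a,b)$ with $a>0$ and $b\notin\eta\mathbb Z$, iteration (2) has $r_t=\eta t+O(1)$ and $C_T=\Theta(\log T)$.*

The logarithmic worst case of Glentis et al. (2026) therefore also occurs under scale invariance. Both critical points of this $f$ are nondegenerate, but they are partial isometries, so (G1) fails.

The assumption $p\ge2$ is necessary as well. For $p=1$, Muon coincides with MuonGS and obeys (3).

Finally, exact cycles rely on orthogonalization discarding the singular values. Suppose a method steps along $-\Psi(G)$, where $\langle G,\Psi(G)\rangle>0$, and $\Psi(G')=-\Psi(G)$ holds only if $G'$ is a negative multiple of $G$. On a two-cycle $(X,Y)$, the gradient $G=\nabla F(X)$ would be orthogonal to both $X$ and $Y$. It would then be orthogonal to $X-Y=\eta\Psi(G)$, a contradiction. Muon avoids this obstruction because the two gradients can be $QS$ and $-QS'$ with $S,S'$ positive definite and not proportional.

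## 5 Conclusion

On generic scale-invariant objectives, the radial component of Muon's update keeps the weight norm bounded. Removing it restores both norm growth and automatic annealing. The worst-case accumulation bounds therefore rank Muon and MuonGS in the opposite order from their generic behavior.

Our results concern one matrix, exact gradients, exact orthogonalization and isolated critical points. The constant $\Gamma$ is not explicit, and the result with momentum is local. The results do not contradict the norm growth seen in LLM pretraining, but they show that scale invariance and a fixed update length are not enough to explain it. How gradient noise, Newton–Schulz error and additional symmetries each affect the growth rate remains open.

## A Proofs and Examples

We use one calculation throughout. The vector field $Q\mapsto P_QHQ$ is the gradient of $\frac12\langle Q,HQ\rangle$ on $\mathrm{St}$. At a zero $O$ we have $HO=O\Lambda_O$ with $\Lambda_O$ symmetric, and the derivative in a direction $Z\in T_O$ is
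$$
P_OHZ-Z\Lambda_O-O\operatorname{sym}(Z^\top O\Lambda_O)=J_OZ.
$$
Every element of $\mathcal K$ is such a zero, with $\Lambda_O\succeq0$. Under (G2) these zeros are isolated, so the compact set $\mathcal K=-\mathcal K$ is finite.

### A.1 Proof of Proposition 3.2

**Openness.** Let $(w_j,H_j)\to(w,H)$, where $H_jw_j=0$ and the limit satisfies (G1)–(G3). Condition (G1) holds for large $j$. Any sequence $O_j\in\mathcal K(H_j)$ has a subsequence converging to a point of $\mathcal K(H)$. Since $\mathrm{St}$ is open in $\mathcal P$, (G2) also holds for large $j$.

Invertibility of $J_O$ makes the fields $Q\mapsto P_QH_jQ$ injective on a fixed neighborhood of each $O\in\mathcal K(H)$. Distinct elements of $\mathcal K(H_j)$ thus cannot have the same limit. A sequence of unit matrices violating (G3) for $(w_j,H_j)$ would then give a violation for $(w,H)$.

Nondegenerate critical points and their Hessians vary continuously under $C^2$ perturbations, and no new critical points appear. Hence the generic objectives form an open set.

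**Almost every Hessian.** Fix a diagonal $w$ with distinct positive singular values. Up to orthogonal changes of basis, this covers almost every $w\in\mathbb S$. No multiple of $w$ lies in $\mathcal P$, because $p\ge2$. Let $\mathcal H$ be the space of symmetric operators with $Hw=0$. Almost every $H\in\mathcal H$ satisfies (G1).

We use a standard property of semialgebraic dimension (Bochnak et al., 1998). Consider a semialgebraic family of subsets of $\mathcal H$, indexed by a set of dimension $b$. If each member has codimension greater than $b$, then their union is null. We also use that $H\mapsto HO$ maps $\mathcal H$ onto $w^\perp$ for every $O\in\mathcal P$.

*Full rank.* Let $\mathcal P_k$ be the rank-$k$ part of $\mathcal P$, and let $\ell=k(k+1)/2$. Then
$$
\dim\mathcal P_k=mp-\ell-(m-k)(p-k).
$$
If $O\in\mathcal K\cap\mathcal P_k$, then $HO$ lies in the $\ell$-dimensional space $L_O=\{OS:S=S^\top=O^\top OS\}$. This is a linear condition on $H$. Its codimension is $mp-\ell$ if $L_O\not\subset w^\perp$, and $mp-\ell-1$ otherwise.

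Suppose $k<p$. In the first case, the codimension exceeds $\dim\mathcal P_k$. The second case requires $\langle O,w\rangle=0$, which lowers the dimension of the index set by at least one, because $\mathcal P_k$ is a connected analytic manifold spanning $\mathbb R^{m\times p}$. Hence $\mathcal K\subset\mathrm{St}$ for almost every $H$.

Now let $k=p$ and put $s(O)=\operatorname{sym}(O^\top w)$. The second case means $s(O)=0$, which forces $O_{11}=O_{22}=0$. For $m=2$ it is impossible, because the singular values of $w$ differ. For $m\ge3$, the two equations leave at most $2m-5$ dimensions for the first two columns of $O$, out of $2m-3$. The index set then has dimension at most $d-2$, while the codimension is $d-1$. So for almost every $H$, we have $s(O)\neq0$ on $\mathcal K$.

If $O\in\mathcal K$ and $s(O)=cI$ with $c\ne0$, then $0=\langle HO,w\rangle=c\operatorname{tr}\Lambda_O$. This gives $HO=0$, contrary to (G1). We conclude that, for almost every $H$,
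$$
\mathcal K\subset\mathcal U:=\{O\in\mathrm{St}:s(O)\notin\mathbb RI\}.
$$
For $O\in\mathcal U$ we have $T_O\cap\operatorname{span}(w,O)=\{0\}$.

*Invertibility.* For $O\in\mathcal U$, the map $H\mapsto P_OHO$ is onto $T_O$, since $w\notin T_O$. By parametric transversality, for almost every $H$ all zeros of $Q\mapsto P_QHQ$ in $\mathcal U$ have invertible derivative $J_O$.

The space $\{H:P_OHO=0\}$ has codimension $d$. Neither $\det A_O$ nor $\det\Lambda_O$ vanishes identically on it:

- The orthogonal projection onto $\{w,O\}^\perp$ belongs to this space and gives $A_O\succ0$.
- In an eigenbasis of $s(O)$, let $\Lambda$ have zeros on the diagonal and ones elsewhere. Then $\Lambda$ is invertible and $O\Lambda\perp w$, so $HO=O\Lambda$ for some $H\in\mathcal H$.

Vanishing of either determinant therefore has codimension at least $d+1$. This proves (G2) for almost every $H$.

*Separation of cones.* Assume (G1), (G2) and $\mathcal K\subset\mathcal U$. Suppose distinct $O,O'\in\mathcal K$ admit a nonzero $G\in\mathcal N(O)\cap\mathcal N(O')\cap w^\perp$. Clearly $O'\neq-O$. The matrices $w,O,O'$ are linearly independent. Indeed, $O'=aO+bw$ would give $O'\Lambda_{O'}=aO\Lambda_O$, and uniqueness of the polar decomposition would give $O'=\pm O$.

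Let $\mathcal B\subset\mathcal U^2$ consist of the pairs for which $w,O,O'$ are independent and such a $G$ exists. For a pair in $\mathcal B$, write $G=OS=O'S$ with $S\succeq0$. Since $\operatorname{tr}(S\,s(O))=0$, the range of $S$ contains a unit vector $v$ with $v^\top s(O)v=0$. This vector satisfies $O'v=Ov$.

For fixed $O$, such vectors $v$ form a set of dimension at most $p-2$. For fixed $O$ and $v$, the matrices $O'$ form a set of dimension $d-(m-1)$. Hence
$$
\dim\mathcal B\le 2d-(m-p)-1<2d.
$$

For each pair in $\mathcal B$, the map $H\mapsto(P_OHO,P_{O'}HO')$ is onto $T_O\times T_{O'}$. To see this, let $(Z,Z')$ annihilate its image. As $H$ ranges over the operators with $HO=0$, the matrix $HO'$ ranges over $\{w,O\}^\perp$. Thus $Z'=aO+bw$. Since $G\perp T_{O'}$,
$$
0=\langle G,Z'\rangle=a\|G\|_*.
$$
So $a=0$, and $b=0$ because $w\notin T_{O'}$. It follows that $Z\in\mathbb Rw\cap T_O=\{0\}$. Requiring $O,O'\in\mathcal K$ therefore has codimension at least $2d$, and (G3) holds for almost every $H$.

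**Quadratic perturbations.** The pairs $(w,H)$ violating (G1)–(G3) form a semialgebraic set, and we have shown that it has positive codimension. Let $\Pi$ be the projection onto $w^\perp$, and put $\lambda=\langle w,\mathcal Aw\rangle$. The perturbed objective has a critical point $w$ with Hessian $H$ exactly when
$$
\Pi\mathcal Aw=-\operatorname{grad}f_0(w),\qquad \Pi\mathcal A\Pi=H-\operatorname{Hess}f_0(w)+\lambda\Pi.
$$
These equations express $\mathcal A$ as a $C^1$ function of $(w,H,\lambda)$, between manifolds of equal dimension. The image of the exceptional triples is therefore null. Density follows because $C^3(\mathbb S)$ is dense in $C^2(\mathbb S)$. ∎

### A.2 Proof of Proposition 3.5

If some $O_t$ vanishes, the run is constant from then on. We may therefore truncate it and assume $O_t\ne0$ throughout.

We choose small parameters in the order $\delta$, then $\theta\le\delta^2$, then $\varepsilon\le\theta$. In Steps 1–4, constants $C$ depend only on $w,H,R$. From Step 5 on they may also depend on $\delta$ and $\theta$. They never depend on $\varepsilon$ or $T$.

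Write $g(W)=HW+e(W)$. With $\rho=\langle W,w\rangle$, homogeneity gives $g(W)=\rho\nabla F(w+W^\perp/\rho)$. Hence the derivative of $e$ tends to zero as $\rho\to\infty$, uniformly for bounded $W^\perp$. Choose $\rho_*$ so large that $e$ is $\varepsilon$-Lipschitz on the convex set
$$
\{W:\langle W,w\rangle\ge\rho_*/2,\ \|W^\perp\|\le R+4\sqrt p\}.
$$
This set contains all points at which we evaluate $g$. Since $e$ vanishes on the ray, (G1) gives
$$
\|W^\perp\|/C\le\|g(W)\|\le C\|W^\perp\|,\qquad
\|e(W)\|+|\langle g(W),w\rangle|\le C\varepsilon\|g(W)\|. \tag{7}
$$

**Step 1: Small dissipation gives an approximate cycle.** Call $t<T$ *good* if $D_{t+1}\le\theta$. From $HO_t=g_t-g_{t+1}+O(\varepsilon)$ we get
$$
\|HO_t\|_*-\langle HO_t,O_t\rangle\le D_{t+1}+C\varepsilon.
$$
The left side is a continuous nonnegative function of $O_t\in\mathcal P$ with zero set $\mathcal K$. For small $\theta$, every good $t$ therefore has $O_t$ within $\delta/2$ of a point of $\mathcal K$. For small $\delta$, that point is unique and $O_t\in\mathrm{St}$. If $\mathcal K$ is empty, there are no good times.

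For $Q\in\mathrm{St}$ define
$$
\Phi(X,Q)=\bigl(P_Qg(X),\ P_Qg(X-Q)\bigr).
$$
If $(X,Q)$ is a zero of $\Phi$, then so is $(X-Q,-Q)$.

At a good time, $\Phi(W_t,O_t)=(0,P_{O_t}g_{t+1})$. Write $g_{t+1}=O_{t+1}S$ with $S=(g_{t+1}^\top g_{t+1})^{1/2}$. We have
$$
P_{O_t}g_{t+1}=P_{O_t}\bigl[(O_{t+1}+O_t)S\bigr],\qquad \|(O_{t+1}+O_t)S^{1/2}\|^2=2D_{t+1}.
$$
Since $S$ is bounded,
$$
\|\Phi(W_t,O_t)\|\le C\min\{\sqrt{D_{t+1}},\ \|g_{t+1}\|\}. \tag{8}
$$
This estimate needs no lower bound on the singular values of $g_{t+1}$.

**Step 2: A stability estimate.** If $Q,Q'\in\mathrm{St}$ lie within $\delta$ of the same $O\in\mathcal K$, then
$$
\|X-X'\|+\|Q-Q'\|\le C\bigl(\|\Delta\Phi\|+\|(I-P_Q)(X-X')\|\bigr), \tag{9}
$$
where $\Delta\Phi=\Phi(X,Q)-\Phi(X',Q')$.

To prove this, note that the difference of the two components of $\Phi$ is $P_QHQ$ plus a $C\varepsilon$-Lipschitz function. Since $J_O$ is invertible, for small $\delta$ and $\varepsilon$,
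$$
\|Q-Q'\|\le C\|\Delta\Phi\|+C\varepsilon\|X-X'\|.
$$
Since $A_O$ is invertible, $P_QH$ has a bounded inverse on $T_Q$. The first component of $\Phi$ then gives
$$
\|P_Q(X-X')\|\le C\bigl(\|\Delta\Phi\|+\|Q-Q'\|+\|(I-P_Q)(X-X')\|+\varepsilon\|X-X'\|\bigr).
$$
Combining the two bounds and absorbing the terms in $\varepsilon$ proves (9).

**Step 3: A nearby exact zero of $\Phi$.** Fix a good $t$. Consider $\Theta=P_{O_t}\Phi$, with the projection applied to both components, on
$$
\{(X,Q)\in(W_t+T_{O_t})\times\mathrm{St}:\ \|X-W_t\|+\|Q-O_t\|\le\delta/2\}.
$$
On this set $\|\Phi\|\le C\delta$, so $\Phi-\Theta=(P_Q-P_{O_t})\Phi$ is $C\delta$-Lipschitz. Also $\|(I-P_Q)(X-X')\|\le C\delta\|X-X'\|$. For small $\delta$, (9) becomes
$$
\|X-X'\|+\|Q-Q'\|\le C\|\Theta(X,Q)-\Theta(X',Q')\|.
$$
The domain and target both have dimension $2d$, so the derivative of $\Theta$ is invertible.

By (8), for small $\theta$ the function $\|\Theta\|$ is larger on the boundary than at the center. It has an interior minimum, which must be a zero. Since $P_{O_t}$ is injective on $T_Q$, this point is also a zero of $\Phi$.

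Denote it by $(X_t,Q_t)$, and put $Y_t=X_t-Q_t$. Then $X_t-W_t\in T_{O_t}$, and
$$
\begin{aligned}
\|X_t-W_t\|+\|Q_t-O_t\|+\|Y_t-W_{t+1}\|&\le C\min\{\sqrt{D_{t+1}},\ \|g_{t+1}\|\},\\
\|X_t-W_t\|&\le C\|g_t\|.
\end{aligned} \tag{10}
$$
The first line follows from (8). For the second, use $P_{Q_t}(g(W_t)-g(X_t))=P_{Q_t}g_t$ and the fact that $P_{Q_t}H$ is bounded below on $T_{O_t}$.

If $t$ is not good, set $(X_t,Q_t,Y_t)=(W_t,O_t,W_{t+1})$. Then (10) holds for all $t<T$.

**Step 4: Consecutive zeros differ at second order.** For $1\le t<T$, put $\bar D_t=D_t+D_{t+1}$. Call $t$ *steady* if $t-1$ and $t$ are good, and $O_t$ and $-O_{t-1}$ lie within $\delta/2$ of the same point of $\mathcal K$. We claim that at a steady time
$$
\|X_t-Y_{t-1}\|+\|Y_t-X_{t-1}\|\le C\bar D_t,\qquad \|W_{t+1}-W_{t-1}\|\le C\bar D_t^{1/2}. \tag{11}
$$

Let $h=\|X_t-Y_{t-1}\|+\|Q_t+Q_{t-1}\|$, and write
$$
X_t-Y_{t-1}=(X_t-W_t)-(X_{t-1}-W_{t-1})+(Q_{t-1}-O_{t-1}).
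$$
Each term has norm at most $C\bar D_t^{1/2}$. The first lies in $T_{O_t}$ and the second in $T_{O_{t-1}}$. The third is within $C\bar D_t$ of $T_{O_{t-1}}$, because
$$
\operatorname{sym}(O^\top(Q-O))=-\tfrac12(Q-O)^\top(Q-O)\qquad\text{for }O,Q\in\mathrm{St}.
$$
The projections $P_{O_t}$ and $P_{O_{t-1}}$ differ from $P_{Q_t}$ by at most $C(\bar D_t^{1/2}+h)$. Applying (9) to the zeros $(X_t,Q_t)$ and $(Y_{t-1},-Q_{t-1})$ gives
$$
h\le C\bigl(\bar D_t+h\bar D_t^{1/2}\bigr).
$$
Since $\bar D_t\le2\theta$, we obtain $h\le C\bar D_t$ for small $\theta$. This proves the first bound in (11). The second follows from $\|O_t+O_{t-1}\|\le h+C\bar D_t^{1/2}$.

**Step 5: The remaining times.** If $t$ is not steady, then
$$
\|g_t\|\le C\bar D_t. \tag{12}
$$
This is immediate when $\bar D_t>\theta$, because $g_t$ is bounded. Otherwise, $O_t$ and $-O_{t-1}$ are within $\delta/2$ of distinct points $O,O'\in\mathcal K$. By (G3) and compactness,
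$$
2\|G\|_*-\langle G,O+O'\rangle\ge c\|G\|\qquad\text{for all }G\perp w,
$$
where $c>0$ depends only on $w$ and $H$. Together with (7), this yields
$$
D_t=2\|g_t\|_*-\langle g_t,O_t-O_{t-1}\rangle\ge(c-\delta-C\varepsilon)\|g_t\|.
$$
This proves (12) for small $\delta$ and $\varepsilon$.

**Step 6: The corrected energy.** Define
$$
V_t=\langle W_t,HW_{t+1}\rangle+\kappa_t,\qquad
\kappa_t=\langle e(X_t),W_{t+1}-Y_t\rangle+\langle e(Y_t),W_t-X_t\rangle.
$$
By (7) and (10),
$$
|\kappa_t|\le C\varepsilon\min\{\|g_t\|,\|g_{t+1}\|\}. \tag{13}
$$
Since $Hw=0$, it follows that $|V_t|\le C$. Symmetry of $H$ gives
$$
V_t-V_{t-1}=-D_t+E_t,\qquad E_t=\kappa_t-\kappa_{t-1}-\langle e(W_t),W_{t+1}-W_{t-1}\rangle.
$$

If $t$ is not steady, then (7), (12) and (13) give $|E_t|\le C\varepsilon\bar D_t$. If $t$ is steady, replace $(X_{t-1},Y_{t-1})$ by $(Y_t,X_t)$ in $\kappa_{t-1}$. By (11), this changes it by at most $C\varepsilon\bar D_t$. Hence
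$$
E_t=\langle e(X_t)-e(W_t),W_{t+1}-W_{t-1}\rangle+O(\varepsilon\bar D_t)=O(\varepsilon\bar D_t),
$$
where the last step uses (10) and (11). For small $\varepsilon$, we therefore have at every time
$$
|V_t-V_{t-1}+D_t|\le\tfrac14(D_t+D_{t+1}). \tag{14}
$$
Summing gives $\frac12\sum_{t=1}^{T-1}D_t\le V_0-V_{T-1}+\frac14D_T$. Since $D_T\le C$, we obtain $\sum_{t=1}^TD_t\le C$.

**Step 7: Radial displacement.** For pairs with $X-Y\in\mathcal P$, define
$$
a(X,Y)=\langle X,w\rangle-\frac{\|X^\perp\|}{\|X^\perp\|+\|Y^\perp\|}\,\langle X-Y,w\rangle.
$$
The denominator is at least $\operatorname{dist}(\mathcal P,\mathbb Rw)$, which is positive by (G1). The function $a$ is symmetric and Lipschitz, and $|a(X,Y)-\langle X,w\rangle|\le C\|X^\perp\|$.

Put $a_t=a(X_t,Y_t)$. At a steady time, (11) gives $|a_t-a_{t-1}|\le C\bar D_t$. At any other time, (7) and (10) show that $a_t$ and $a_{t-1}$ both equal $\langle W_t,w\rangle+O(\|g_t\|)$. By (12), the same bound holds. Since $|a_t-r_t|\le C$, summing proves $|r_T-r_0|\le C$.

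**Step 8: Convergence.** Suppose the run is infinite and no $O_t$ vanishes. By (14), $V_t$ has a limit $V_\infty$, and $V_\infty\le V_s$ for every $s$. From (7) and (13),
$$
V_t=\langle W_t,HW_t\rangle-\langle HW_t,O_t\rangle+\kappa_t
=-\|g_t\|_*+O\bigl(\|g_t\|^2+\varepsilon\|g_t\|\bigr).
$$
If $g_t\to0$ along a subsequence, then for small $\varepsilon$ the corresponding values $V_t$ are eventually negative and tend to zero. This contradicts $V_\infty\le V_s$. So $\liminf_t\|g_t\|>0$.

Since $\bar D_t\to0$, (12) shows that all large times are steady. By (11), $\sum_t\|X_{t+2}-X_t\|<\infty$, and by (10), $X_t-W_t\to0$. Thus the even and odd iterates converge. Their limits have nonzero gradients, and they differ by $\lim_t O_{2t}\in\mathrm{St}$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

Replacing $W_t$ by $W_t/\eta$ reduces to $\eta=1$. By (G1), $f$ has finitely many critical points, say $k$. Let $\mathcal V$ be the set of critical values. Nondegeneracy and compactness give, for all $u\in\mathbb S$,
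$$
\operatorname{dist}(u,\operatorname{Crit}f)\le C\|\operatorname{grad}f(u)\|,\qquad
\operatorname{dist}(f(u),\mathcal V)\le C\|\operatorname{grad}f(u)\|^2. \tag{15}
$$

**Outside the tubes.** The Hessian of $F$ is $O(\|W\|^{-2})$. For $r_t\ge2\sqrt p$, Taylor's theorem therefore gives
$$
F(W_{t+1})\le F(W_t)-\gamma_t/r_t+C/r_t^2.
$$
Suppose $r_t\ge R_1$ and $W_t$ lies outside every tube $\mathcal T_w(R_1)$. Then (15) gives $\gamma_t\ge R_1/(Cr_t)$. Fix $R_1$ so large that all such steps satisfy
$$
\gamma_t\ge1/r_t,\qquad F(W_{t+1})\le F(W_t)-\frac{\gamma_t}{2r_t}. \tag{16}
$$

We now apply the Łojasiewicz length argument (see Absil et al., 2005). For $v\in[F(W_t)-\gamma_t/(2r_t),F(W_t)]$, (15) and (16) give $\operatorname{dist}(v,\mathcal V)\le C\gamma_t^2$. Hence
$$
\frac1{r_t}\le C\int_{F(W_{t+1})}^{F(W_t)}\frac{dv}{\sqrt{\operatorname{dist}(v,\mathcal V)}}.
$$
The integrand is integrable on $[\min f,\max f]$. So any sequence of consecutive steps satisfying (16) has $\sum 1/r_t\le I$, for a constant $I$ depending only on $f$. Along it, $\log r_t$ changes by at most $2\sqrt p\,I$.

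Define $\Gamma_1$ by $\log\Gamma_1=2\sqrt p\,(k+1)I+1$. Let $\tau\le\infty$ be the first time at which $r_t\notin[r_0/\Gamma_1,\Gamma_1r_0]$. For large $r_0$, all times $t\le\tau$ have $r_t\in[r_0/(2\Gamma_1),2\Gamma_1r_0]$. We restrict attention to these times.

**At most $k$ visits.** Let $R_2>R_1+\sqrt p$. A *visit* to $w$ starts when the iterate lies in $\mathcal T_w(R_1)$ and ends when it first leaves $\mathcal T_w(R_2)$. When $r_0$ is large in terms of $R_2$, the tubes of distinct critical points are disjoint in our range of norms. All steps outside visits satisfy (16).

There is a constant $b$, independent of $R_2$ and $r_0$, such that
$$
|F(W_t)-f(w)|\le b/r_0^2\qquad\text{whenever }W_t\in\mathcal T_w(R_1+\sqrt p).
$$
Consider a completed visit. Just after its last time in $\mathcal T_w(R_1)$, the iterate lies in $\mathcal T_w(R_1+\sqrt p)$. It then takes at least $(R_2-R_1)/\sqrt p-1$ steps satisfying (16). Each lowers $F$ by at least $1/(8\Gamma_1^2r_0^2)$.

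Fix $R_2$ so large that these decreases add up to more than $2b/r_0^2$. The visit then ends with $F<f(w)-b/r_0^2$. The next visit, say to $w'$, starts with $F\ge f(w')-b/r_0^2$, and $F$ does not increase in between. Thus $f(w')<f(w)$, and there are at most $k$ visits.

**Parts (i) and (ii).** Apply Proposition 3.5 with radius $R_2$ at each critical point, and let $M$ be the largest resulting bound. For large $r_0$, each visit changes the norm by at most $M+\sqrt p$. If $\tau$ were finite, we would have
$$
|\log(r_\tau/r_0)|\le2\sqrt p\,(k+1)I+\frac{2k\Gamma_1(M+\sqrt p)}{r_0}<\log\Gamma_1
$$
for large $r_0$, a contradiction. So there is a threshold $\rho_1$ such that $\tau=\infty$ whenever $r_0\ge\rho_1$.

Since the norm is bounded, the estimate $\sum1/r_t\le I$ shows that every interval outside visits is finite. The last visit therefore lasts forever, and Proposition 3.5 gives the alternative in (ii).

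During this visit, $\gamma_t$ is comparable to $\|W_t^\perp\|/r_t$ by (7). Moreover,
$$
\operatorname{dist}(\mathcal P,\mathbb Rw)\le\|X^\perp\|+\|Y^\perp\|\le2R_2.
$$
This gives the bounds on $\limsup_t\gamma_t$.

If $r_0<\rho_1$, then either the norm stays below $\rho_1$, or it enters $[\rho_1,\rho_1+\sqrt p]$. In the latter case we restart the argument at that time. Taking $\Gamma$ large proves (i) and (ii).

**Part (iii).** For $1\le j\le p$, let $\Omega_j$ be the open cone on which $\sigma_j(\nabla F)>\sigma_{j+1}(\nabla F)$, where $\sigma_{p+1}=0$. On $\Omega_j$, define $\Psi_j(W)=\sum_{i\le j}u_iv_i^\top$ from the singular vectors of $\nabla F(W)$. This map is $C^1$ and homogeneous of degree zero.

The Jacobian determinant of $\mathrm{id}-\Psi_j$ at $sW$ is $\det(I-s^{-1}D\Psi_j(W))$, which vanishes for finitely many $s>0$. By Fubini's theorem, $\mathrm{id}-\Psi_j$ is a local diffeomorphism outside a null set. Its preimages of null sets are therefore null.

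The Muon map equals $\mathrm{id}-\Psi_j$ where the gradient has rank $j$, and it is the identity where the gradient vanishes. So its preimages of null sets are null as well. The set $\{\nabla F=0\}$ is a finite union of rays, and hence the union of its iterated preimages is null. The same proof applies to MuonGS, whose projected directions are also $C^1$ and homogeneous of degree zero on $\Omega_j$.

**The corollary.** Table 1 follows from (ii), (iii) and (3). By (ii), the integer $\|O_t\|^2$ equals $p$ for all large $t$. Summing (1) and using boundedness of $r_T$ gives (4). ∎

### A.4 Proof of Theorem 4.1

Take $\eta=1$, write $W=\rho w+x$, and multiply the momentum by $\rho^2$. Then (6) becomes a map $\mathcal M_\rho$ on states $(x,U)$, with gradient
$$
g_\rho(x)=\rho\nabla F(w+x/\rho).
$$
As $\rho\to\infty$, $g_\rho$ converges to $x\mapsto Hx$ in $C^1$ on bounded sets. Thus $\mathcal M_\rho$ converges locally in $C^1$ to a map $\mathcal M_\infty$, wherever the argument of $\operatorname{Orth}$ has full rank.

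**A cycle of the limit map.** Let $O$ maximize $\langle Q,HQ\rangle$ on $\mathrm{St}$. Since $H\succeq0$, it also maximizes this function on the convex hull of $\mathrm{St}$, which is the spectral unit ball. The first-order condition gives $O\in\mathcal K$. By (G2) and maximality, $\Lambda=\Lambda_O\succ0$, $A_O\succ0$ and $J_O\prec0$. Consequently the operator $BZ=P_O(Z\Lambda)$ satisfies
$$
B=A_O-J_O\succ A_O\succ0\quad\text{on }T_O.
$$

Starting from $(O/2,0)$, induction shows that $\mathcal M_\infty$ produces
$$
x_t=(-1)^t\frac O2,\qquad U_{t+1}=(-1)^t\,\frac{1-(-\beta)^{t+1}}{2(1+\beta)}\,O\Lambda. \tag{17}
$$
Every argument of $\operatorname{Orth}$ along this orbit has full rank. The orbit converges to the cycle $\{z_*,-z_*\}$, where
$$
z_*=\Bigl(\frac O2,\ -\frac{O\Lambda}{2(1+\beta)}\Bigr).
$$
On this cycle, the argument of $\operatorname{Orth}$ is $\pm qO\Lambda/2$, with $q=\nu+1/(1+\beta)$.

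**Its linearization.** Differentiating the polar decomposition shows that the derivative of $\operatorname{Orth}$ at $\pm qO\Lambda/2$ is $(2/q)B^{-1}P_O$. Hence $\mathcal M_\infty$ has the same Jacobian at $z_*$ and $-z_*$.

Split a perturbation of $x$ as $a+Z$, with $a\in\ker(P_OH)$ and $Z\in T_O$. This is possible because $A_O$ is invertible. The component $a$ is preserved, which gives the eigenvalue $1$ with multiplicity $mp-d$. The normal component of the momentum perturbation $\delta U$ contributes the eigenvalue $\beta$.

The remaining variables are $Z$ and $B^{-1}P_O\,\delta U$. Along an eigenvector of $B^{-1}A_O$ with eigenvalue $\mu\in(0,1)$, they evolve by
$$
\begin{pmatrix}1-h(1+\nu)&-2\beta/q\\ \mu&\beta\end{pmatrix},\qquad h=\frac{2\mu}q.
$$
The determinant is $\beta(1-h\nu)$, which has modulus less than one because $0\le h\nu<2$. The characteristic polynomial $\chi$ satisfies
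$$
\chi(1)=h(1+\nu-\beta\nu)>0,\qquad \chi(-1)=2(1+\beta)(1-\mu)>0.
$$
Both roots therefore lie in the open unit disc.

**Exact cycles for finite $\rho$.** Consider the equations $P_Qg_\rho(x)=P_Qg_\rho(x-Q)=0$ near $(O/2,O)$. At $\rho=\infty$, subtracting the second equation from the first makes their derivative in $(Z,Q)$ block triangular, with diagonal blocks $A_O$ and $J_O$. By the implicit function theorem, for large $\rho$ the solutions form a $C^1$ graph over a fixed neighborhood in the variable $a$. These graphs converge in $C^1$ as $\rho\to\infty$.

At a solution, $g_\rho(x)=QS$ and $g_\rho(x-Q)=-QS'$, where $S$ and $S'$ are symmetric and close to $\Lambda/2$. In particular, $S$, $S'$, $S-\beta S'$ and $S'-\beta S$ are positive definite. Substitution in (6) shows that $\mathcal M_\rho$ exchanges the states
$$
\Bigl(x,\ -\frac{Q(S'-\beta S)}{1-\beta^2}\Bigr)\qquad\text{and}\qquad\Bigl(x-Q,\ \frac{Q(S-\beta S')}{1-\beta^2}\Bigr).
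$$
So $\mathcal M_\rho^2$ has a manifold of fixed points of dimension $mp-d$, which is a graph over $a$.

**Attraction.** Let $y$ be the deviation of the other state coordinates from this graph. In these coordinates, $\mathcal M_\rho^2$ has the form
$$
a^+=a+O(\|y\|),\qquad y^+=Ly+\zeta,
$$
where $L$ has spectral radius less than one. By $C^1$ convergence, $\|\zeta\|/\|y\|$ is as small as we wish when $\rho$ is large and the state is close to $z_*$.

Choose a norm in which $L$ is a contraction. Then $y$ decays geometrically, and the total change in $a$ is at most a constant times the initial value of $\|y\|$. Hence all states in a small neighborhood of $z_*$, independent of $\rho$, stay close to $z_*$ under $\mathcal M_\rho^2$ and converge geometrically to one of these fixed points.

The orbit (17) enters this neighborhood after finitely many steps. By continuity, so does every run with $U_0=0$, $x_0$ close to $O/2$ and $\rho$ large. Until then, such a run stays close to (17). ∎

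### A.5 Proof of Proposition 4.2

For $W=\operatorname{diag}(a,b)$ with norm $r$,
$$
\nabla F(W)=r^{-3}\operatorname{diag}(-b^2,\ ab).
$$
If $a>0$ and $b\ne0$, the Muon direction is $\operatorname{diag}(-1,\operatorname{sign}b)$. The iterates therefore stay diagonal, with $a_t=a+\eta t$ and $b_{t+1}=b_t-\eta\operatorname{sign}b_t$. The sequence $b_t$ is bounded, and it never vanishes because $b\notin\eta\mathbb Z$. Thus $r_t=\eta t+O(1)$, and summing $\eta/r_t$ gives $C_T=\log T+O(1)$. ∎
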